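# Efficiency of the minimum density power divergence estimator in normal linear regression with an arbitrary design

Claude

*Autonomous unpublished manuscript*

**Abstract:** In normal linear regression, the minimum density power divergence estimator with tuning parameter $\alpha$ has an asymptotic variance $v_\alpha=\{1+\alpha^2/(1+2\alpha)\}^{3/2}$ times that of least squares. This was derived for a fixed number of regressors and uniformly small leverages. We ask how much worse the estimator can be for other designs. We study the global minimizer, with the error variance estimated jointly, and truncate the squared standardized error of each fitted value at a level $L$. For small $\alpha$, for $1/\alpha\le L\le e^{c/\alpha}$, and for every $n\times p$ design $X$ of rank $p\le\alpha n/2$, the risk at the model is $p+\alpha^2\Lambda(X)/4+O(\alpha^3p)$. Here $\Lambda(X)$ is an explicit function of the hat matrix, and all constants are absolute. It follows that $v_\alpha$ is the worst case over these designs up to $O(\alpha^3)$, and that large leverages reduce the second order loss. A bound on $p/n$ of order $\alpha$ and a bound on $\ln L$ of order $1/\alpha$ are both necessary. For known variance and every $\alpha>0$, we also bound the exponential moments of the associated deviance explicitly, for every design.

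**AMS subject classifications:** Primary 62F35; secondary 62J05, 60E15.

**Keywords and phrases:** Density power divergence, finite sample efficiency, leverage, redescending estimator.

## 1. Introduction

A robust procedure is usually tuned by deciding how much efficiency one is prepared to lose at the model. For the density power divergence (DPD) of Basu et al. (1998) [5], the loss at a fixed tuning parameter $\alpha$ grows with the dimension of the observations. Ghosh and Basu (2013) [13] avoided this in regression by averaging one univariate divergence per response. They found that the regression coefficients then have the same asymptotic relative efficiency $1/v_\alpha$ as the estimator of a single normal mean, where

$$v_\alpha=\Big(1+\frac{\alpha^2}{1+2\alpha}\Big)^{3/2}=1+\tfrac32\alpha^2+O(\alpha^3).\tag{1.1}$$

Neither the design nor the number of regressors appears in (1.1). Its derivation, however, keeps $p$ fixed, requires all leverages to be $O(1/n)$, and concerns some consistent root of the estimating equations. It is therefore natural to ask whether (1.1) is a guarantee. How much efficiency can the minimum DPD estimator lose if the design is chosen to be as unfavorable as possible?

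There is reason for pessimism. The objective function is not convex, and its global minimizer can abandon correct observations of high leverage. Morgenthaler (1991) [19] and Stefanski (1991) [22] showed that high breakdown regression estimators can have arbitrarily low efficiency for suitable designs. We shall see that the same happens here.

Our main result is that, for small $\alpha$, this failure is exponentially rare, uniformly in the design. Suppose that $p\le\alpha n/2$ and that the squared errors of the fitted values are truncated, at a level which may be exponentially large in $1/\alpha$. Then the risk has a second order expansion in $\alpha$ which is uniform over all sample sizes, dimensions and designs. To this order, the least favorable designs are those with small leverages, and (1.1) describes the worst case.

Section 2 defines the estimator and its risk. Section 3 contains the main theorem and shows that truncation is needed. The geometric lemmas which make the expansion uniform are stated in Section 4. Section 5 gives an explicit bound for the deviance. Earlier work is compared in Section 6, and Section 7 concludes. The proofs are collected in the Appendix.

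## 2. The minimum DPD estimator for an arbitrary design

We make the following assumption throughout.

**(A1)** The responses $Y_i\sim N(x_i^T\beta,\sigma^2)$, $i=1,\dots,n$, are independent. The fixed matrix $X$ with rows $x_i^T$ has full column rank $p\ge1$.

Let $\alpha>0$ and $\kappa=\alpha(1+\alpha)^{-3/2}$. Up to a positive factor, the objective function of Ghosh and Basu (2013 [13], equation (6.2)) is

$$M_n(b,s)=s^{-\alpha}\Big[\kappa-\frac1n\sum_{i=1}^n e^{-\alpha(Y_i-x_i^Tb)^2/(2s^2)}\Big].\tag{2.1}$$

The minimum DPD estimator $(\hat\beta_\alpha,\hat\sigma_\alpha)$ is a global minimizer of $M_n$ over $\mathbb R^p\times(0,\infty)$.

**Lemma 2.1.** *If $p<\kappa n$, a global minimizer exists almost surely. If $p>\kappa n$, then $M_n$ is unbounded below.*

Let $V$ be the column space of $X$, and let $H=(h_{ij})$ be the orthogonal projection onto $V$. The leverages are $h_i=h_{ii}$. Write $\hat\beta_0$ for the least squares estimator, $r=(I-H)Y$ for its residuals, and $\hat\sigma_0^2=|r|^2/n$, where $|\cdot|$ is the Euclidean norm. Scalar functions act on vectors coordinatewise, so that $r^3=(r_1^3,\dots,r_n^3)^T$.

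If (2.1) has several minimizers, we select one in any measurable, regression equivariant way. Thus $(\hat\beta_\alpha-\hat\beta_0,\hat\sigma_\alpha)$ is a function of $r$.

For $0<L\le\infty$ define

$$\|v\|_L^2=\sum_{i=1}^n\min(v_i^2,L),\qquad R_L(X,\alpha)=E\big\|X(\hat\beta_\alpha-\beta)/\sigma\big\|_L^2 .$$

The function $\|\cdot\|_L$ satisfies the triangle inequality. The corresponding risk of least squares is $p\{1-O(e^{-L/4})\}$ for every design. For large $L$, the ratio $p/R_L(X,\alpha)$ is therefore a finite sample relative efficiency.

## 3. Efficiency properties

### 3.1. A uniform expansion of the risk

The design will enter only through the quantity

$$\Lambda(X)=6\sum_i h_i(1-h_i)^3-6\sum_{i\ne j}h_{ij}^4+\frac92\sum_{i,j}h_{ij}^2(h_i-h_j)^2 .$$

**Lemma 3.1.** *We have $\Lambda(X)=E|Hr^3|^2/\sigma^6$ and*

$$6p-24\sum_i h_i^2\;\le\;\Lambda(X)\;\le\;6p-5\sum_i h_i^2 .$$

Since $\kappa\sim\alpha$ as $\alpha\to0$, Lemma 2.1 forces a restriction of the following order. It is our only further condition on the design.

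**(A2)** $p\le\alpha n/2$.

**Theorem 3.2.** *There are absolute constants $\alpha_0,c_0,C>0$ such that the following hold under (A1) and (A2), whenever $0<\alpha\le\alpha_0$ and $1/\alpha\le L\le e^{c_0/\alpha}$.*

*(i) The estimator is close to an explicit correction of least squares:*

$$E\Big\|\frac1\sigma\Big\{X(\hat\beta_\alpha-\hat\beta_0)+\frac{\alpha}{2\hat\sigma_0^2}Hr^3\Big\}\Big\|_L^2\le C\alpha^4p .$$

*(ii) Its risk satisfies*

$$\Big|R_L(X,\alpha)-p-\frac{\alpha^2}{4}\Lambda(X)\Big|\le C\alpha^3p .$$

The remainders contain no factor $\ln n$ or $\ln p$. Hence, with $\alpha$ fixed, $n$ and $p$ may be arbitrarily large subject to (A2). The covariates may be unbounded, and the leverages may be arbitrarily close to one.

### 3.2. The least favorable designs

**Corollary 3.3.** *Under the conditions of Theorem 3.2, let $\bar h=p^{-1}\sum_i h_i^2$. Then, for an absolute constant $C$,*

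$$v_\alpha-6\alpha^2\bar h-C\alpha^3\;\le\;\frac{R_L(X,\alpha)}p\;\le\;v_\alpha-\frac54\alpha^2\bar h+C\alpha^3 .$$

*The supremum of $R_L(X,\alpha)/p$ over all $n$, $p$ and $X$ satisfying (A1) and (A2) is $v_\alpha+O(\alpha^3)$.*

The inequalities follow from (1.1), Lemma 3.1 and Theorem 3.2(ii). For the supremum, note that $\bar h=1/n\to0$ in the location model.

**Remark 3.1.** For a one-way layout with group sizes $n_1,\dots,n_p$,

$$\Lambda(X)=6\sum_j\frac{(n_j-1)(n_j-2)}{n_j^2}.$$

Thus groups of size one or two cost nothing at second order. A group of size five incurs 48% of the asymptotic second order loss.

### 3.3. The need for truncation

The next result is a quantitative instance of the phenomenon of Morgenthaler (1991) [19] and Stefanski (1991) [22]. Put

$$\pi_\alpha=P\Big(\chi_1^2>\frac2\alpha\Big(\frac{1+2\alpha}{1+\alpha}\Big)^{3/2}\Big).$$

**Theorem 3.4.** *Fix any $\alpha>0$. Let $p=1$, and let $X_n$ have entries $x_1=n$ and $x_2=\dots=x_n=1$. Then $\liminf_n R_L(X_n,\alpha)\ge L\pi_\alpha$ for every finite $L$, and $R_\infty(X_n,\alpha)\to\infty$.*

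**Remark 3.2.** With probability at least $\pi_\alpha-o(1)$, the estimator ignores the first observation, although it is correct and carries almost all the information. We have $\pi_{0.5}\approx0.013$ and $\pi_1\approx0.055$. As $\alpha\to0$, $\ln\pi_\alpha\sim-1/\alpha$. So Theorem 3.2(ii) fails at $L=e^{c/\alpha}$ for every $c>1$, and its upper limit on $L$ is sharp apart from the value of $c_0$.

## 4. Sets of observations that a fit can abandon

A formal expansion of the estimating equation suggests the correction in Theorem 3.2(i). The difficulty is to exclude distant minimizers.

In log-likelihood units, abandoning $k$ observations costs about $k/\alpha$. It improves the fit to the others by about half a $\chi^2_k$ variable. A union bound over all sets of size $k$ would require $1/\alpha$ to exceed a multiple of $\ln n$. However, a linear fit cannot move away from an arbitrary set while staying close to the remaining observations. The following lemma measures this restriction.

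For $v\in V$ put

$$\tau(x)=\min(x^2,1),\qquad k(v)=\sum_i\tau(v_i),\qquad S(v)=\{i:|v_i|>1\}.$$

**Lemma 4.1.** *Let $V$ be any $p$-dimensional subspace of $\mathbb R^n$, and let $0<\theta\le1/2$. There is a random set $\mathcal S\subset\{1,\dots,n\}$ such that, for every $v\in V$ with $S(v)\neq\emptyset$,*

$$P\big(\mathcal S\supset S(v),\ |\mathcal S|\le16k(v)+272\theta p\big)\ge\theta^{260k(v)} .$$

Let $\Pi_S$ be the orthogonal projection onto the span of the columns of $I-H$ indexed by $S$. For example, $|\Pi_Sr|^2$ is the drop in the residual sum of squares when the observations in $S$ are deleted.

**Lemma 4.2.** *Let $0<\theta\le1/2$ and $\ell=\ln(1/\theta)$. The following hold with an absolute constant $C$.*

*(i) If a random vector $\zeta$ satisfies $Ee^{b^T\zeta}\le e^{|b|^2/2}$ for all $b\in\mathbb R^n$, then*

$$E\sup_{v\in V}\big\{|\Pi_{S(v)}\zeta|^2-C\ell k(v)\big\}\le C\theta p .$$

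*(ii) Under (A1) with $\sigma=1$,*

$$E\sup_{v\in V}\Big\{\sum_i r_i^2\tau(v_i)-C\ell k(v)\Big\}\le C\theta p .$$

Bounds of order $p$ on the right would only identify the order of the risk. We shall take $\theta=e^{-c/\alpha}$, which makes these terms smaller than any power of $\alpha$ times $p$.

## 5. An explicit bound for the deviance

The constants in Theorem 3.2 are not explicit. For the minimized objective function with known $\sigma$, the comparison with least squares can be made explicit for every $\alpha$. Put

$$\rho_a(x)=\frac{1-e^{-ax^2/2}}a,\qquad \psi_a(x)=\rho_a'(x)=xe^{-ax^2/2},$$

and define the deviance

$$D_\alpha=2\sum_i\rho_\alpha\Big(\frac{Y_i-x_i^T\beta}\sigma\Big)-2\inf_b\sum_i\rho_\alpha\Big(\frac{Y_i-x_i^Tb}\sigma\Big).$$

Its least squares analogue $D_0$ is $\chi^2_p$, so that $Ee^{\lambda D_0/2}=(1-\lambda)^{-p/2}$.

**Theorem 5.1.** *Under (A1) alone, for all $\alpha>0$ and $0<\lambda<1$,*

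$$Ee^{\lambda D_\alpha/2}\le\Big(\frac{1+\alpha}{1-\lambda}\Big)^{p/2}.$$

*Consequently, $P(D_\alpha\ge px)\le\{(1+\alpha)xe^{1-x}\}^{p/2}$ for all $x>1$.*

For known $\sigma$, this gives tests and confidence regions for $\beta$ whose critical values are valid for every $n$ and every design.

## 6. Comparison with earlier results

Existing work on the efficiency of robust regression restricts the design. Huber (1973) [15] gave formal expansions for M-estimators with small leverages. El Karoui et al. (2013) [12] and Donoho and Montanari (2016) [11] obtained exact limiting risks for convex losses and random designs with $p$ proportional to $n$. Smucler (2016) [21] treated redescending estimators in growing dimension, under regularity conditions on the design. Hammouda, Ndaoud and Seghouane (2024) [14] proved nonasymptotic bounds for the loss $\rho_a$, known as the Welsch loss, under assumptions on the covariates.

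For arbitrary designs, the available results give rates. Baraud and Chen (2020) [4] bound the summed squared Hellinger loss of $\rho$-estimators at the model by a large constant times $p\{1+\ln(n/p)\}$. For normal errors with known variance, that loss is comparable to ours with $L=1$. Chen et al. (2020) [7] allow arbitrary bounded covariates and a bounded parameter. Both papers cover contaminated data, which we do not. Neither identifies a leading constant, whereas Theorem 3.2 gives the leading constant and the next term. We know of no earlier expansion of the risk of a redescending estimator that is uniform over designs.

Our proofs borrow several ideas.

- Counting configurations by random sampling goes back to Clarkson and Shor (1989) [9].
- The leverage calculation (A.1) is essentially that of Cohen et al. (2015) [10].
- The Gaussian shift in Lemma 4.1 is the one used for the dual Sudakov inequality; see Ledoux and Talagrand (1991) [18].
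- Lemma 4.2(ii) uses the PAC-Bayesian method of Audibert and Catoni (2011) [3].
- Moments of cubed residuals were studied by Anscombe (1961) [2].
- Theorem 5.1 starts from a normal scale mixture, as in Andrews and Mallows (1974) [1], and ends with the bound of Chernoff (1952) [8].

## 7. Concluding remarks

The question raised in the Introduction has two answers. Under untruncated squared error, the worst case efficiency of the minimum DPD estimator is zero for every $\alpha>0$. Under truncation at any level between $1/\alpha$ and $e^{c_0/\alpha}$, the worst case over designs with $p\le\alpha n/2$ is $1/v_\alpha+O(\alpha^3)$.

The second answer is an expansion as $\alpha\to0$. The value of $\alpha_0$ obtainable from our proof is very small, so we do not claim numerical efficiency guarantees at values such as $\alpha=0.25$. It remains open whether the remainder in the worst case efficiency is in fact exponentially small in $1/\alpha$.

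## Appendix A: Proofs of the results

By equivariance we take $\beta=0$ and $\sigma=1$, so that $Y$ is standard normal. The letters $c,C$ denote positive absolute constants which may change from line to line. Let $Q$ be an $n\times p$ matrix whose columns form an orthonormal basis of $V$, and let $q_i^T$ be its rows. We use four standard facts.

**(F1)** Let $F=F(Y)$ be an odd, $K$-Lipschitz map of $\mathbb R^n$ to itself. Gaussian concentration gives $Ee^{b^TF}\le e^{K^2|b|^2/2}$. If $f$ is odd and $C^1$, with $f'$ of polynomial growth, the Gaussian Poincaré inequality gives

$$E\{b^Tf(F)\}^2\le K^2\sum_i b_i^2Ef'(F_i)^2,\qquad\text{hence}\qquad E|Hf(F)|^2\le K^2\sum_ih_iEf'(F_i)^2 .$$

See Boucheron, Lugosi and Massart (2013) [6].

**(F2)** The $L^q$ norm of a polynomial in $Y$ is at most a constant times its $L^2$ norm. The constant depends only on $q<\infty$ and the degree (Janson, 1997 [16]).

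**(F3)** A centered Gaussian measure satisfies $P(K_1\cap K_2)\ge P(K_1)P(K_2)$ for closed symmetric convex sets (Royen, 2014 [20]). We need only the classical case where $K_2$ is a slab, which goes back to Khatri (1967) [17] and Šidák.

**(F4)** For probability measures $\mu,\pi$ and a bounded function $G$, we have $E_\mu G\le \mathrm{KL}(\mu\|\pi)+\ln E_\pi e^G$; see [6].

### A.1. Proof of Lemma 2.1

If $p>\kappa n$, interpolate $p$ observations and let $s\to0$.

Now let $p<\kappa n$. For an index set $J$, write $V_J$ for the projection of $V$ onto the coordinates in $J$. Almost surely, $Y_J$ has positive distance from $V_J$ for every $J$ of size $p+1$. The sum in (2.1) is then at most $p+o(1)$ as $s\to0$, uniformly in $b$. So $M_n>0$ for small $s$. Also $M_n\ge-s^{-\alpha}$, and $M_n(0,s)<0$ for large $s$. A minimizing sequence therefore keeps $s$ in a compact subinterval of $(0,\infty)$.

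Pass to a subsequence along which $s$ converges and each fitted value either converges or tends to $\pm\infty$. Let $J$ index the convergent values. Since $V_J$ is closed, some $b$ attains their limits. The other exponential terms tend to zero along the sequence, so this $b$ does at least as well as the limit. ∎

### A.2. Proof of Lemma 3.1

Write $m_{ij}$ for the entries of $I-H$. Then $Er_i^3r_j^3=9m_{ii}m_{jj}m_{ij}+6m_{ij}^3$. Using $\sum_jh_{ij}^2=h_i$, we find

$$\sum_{i,j}h_{ij}m_{ij}m_{ii}m_{jj}=\frac12\sum_{i,j}h_{ij}^2(h_i-h_j)^2,\qquad \sum_{i,j}h_{ij}m_{ij}^3=\sum_ih_i(1-h_i)^3-\sum_{i\neq j}h_{ij}^4 .$$

This proves the identity.

Next, $(h_i-h_j)^2\le h_i^2+h_j^2$ and $\sum_{j\ne i}h_{ij}^2=h_i(1-h_i)$. Therefore

$$\Lambda(X)\le\sum_i\{6h_i(1-h_i)^3+9h_i^3(1-h_i)\}=6p-3\sum_ih_i^2(6-9h_i+5h_i^2).$$

The upper bound follows because $6-9h+5h^2\ge1.95$. The lower bound follows from $(1-h)^3\ge1-3h$ and $\sum_jh_{ij}^4\le h_i^2$. ∎

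### A.3. Proof of Lemma 4.1

*Random deletion.* Let $B$ contain each index independently with probability $\theta$. For $\delta>0$ put

$$\Gamma_B=\delta I+\sum_{i\notin B}q_iq_i^T,\qquad s_i=(q_i^T\Gamma_B^{-1}q_i)^{1/2} .$$

We claim that for every fixed set $S$, conditionally on $B\supset S$,

$$E\sum_{i\notin S}\tau(s_i)\le4p,\qquad E\,\#\{i\notin S:s_i>1\}\le4\theta p .\tag{A.1}$$

For $i\notin S$, the variable $t_i=q_i^T\Gamma_{B\cup\{i\}}^{-1}q_i$ is independent of the event $\{i\in B\}$. We have $s_i^2=t_i$ if $i\in B$, and $s_i^2=t_i/(1+t_i)$ otherwise. Since $\sum_{i\notin B}s_i^2\le p$, it follows that

$$(1-\theta)\sum_{i\notin S}E\frac{t_i}{1+t_i}\le p,\qquad\text{and so}\qquad \sum_{i\notin S}E\min(t_i,1)\le4p .$$

Now $s_i^2\le t_i$, and $s_i>1$ requires both $i\in B$ and $t_i>1$. This proves (A.1).

*The random set.* Let $\ell=\ln(1/\theta)$ and $\eta^2=1/(256\ell)$. Given $B$, draw $\gamma\sim N(0,\eta^2\Gamma_B^{-1})$ and set

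$$\mathcal S=\{i:s_i>1\ \text{ or }\ |q_i^T\gamma|>1/2\}.$$

Fix $v=Qb$ with $\delta|v|^2\le1$ and $S=S(v)\neq\emptyset$. Write $k=k(v)$, so that $k\ge|S|\ge1$. By (A.1) and Markov's inequality, with probability at least $\theta^k/2$,

$$B\supset S,\qquad\sum_{i\notin S}\tau(s_i)\le16p,\qquad\#\{i\notin S:s_i>1\}\le16\theta p .$$

Fix such a $B$, and let $J=\{i:s_i\le1\}$. A standard normal $Z$ satisfies $EZ^21\{|Z|>t\}\le2^{3/2}e^{-t^2/4}$. Hence, for $i\in J$,

$$E(|q_i^T\gamma|-1/8)_+\le8\eta^2s_i^2\,EZ^21\{|Z|>1/(8\eta)\}\le\theta s_i^2 .$$

Let $K$ be the symmetric convex set of all $y\in\mathbb R^p$ such that

$$\sum_{i\in J\setminus S}(|q_i^Ty|-1/8)_+\le32\theta p,\qquad |q_i^Ty|\le1/2\quad\text{for all }i\in J\cap S .$$

The vector $\gamma$ satisfies each of these constraints with probability at least $1/2$. By (F3), $P(\gamma\in K\mid B)\ge2^{-k-1}$. Since $B\supset S$, we have $b^T\Gamma_Bb\le1+k\le2k$. Shifting the Gaussian density and using the symmetry of $K$ gives

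$$P(\gamma\in b+K\mid B)\ge e^{-b^T\Gamma_Bb/(2\eta^2)}P(\gamma\in K\mid B)\ge\theta^{256k}2^{-k-1}.$$

On this event $\mathcal S\supset S$. Moreover, every $i\in\mathcal S$ is of one of three kinds:

- $|v_i|>1/4$, which holds for at most $16k$ indices;
- $i\notin S$ and $s_i>1$, which holds for at most $16\theta p$ indices;
- $i\in J\setminus S$ and $|q_i^T(\gamma-b)|>1/4$, which holds for at most $256\theta p$ indices.

So the event in the lemma has probability at least $\theta^{257k}2^{-k-2}\ge\theta^{260k}$.

Finally, let $\delta\to0$ along a sequence for which the law of $\mathcal S$ converges. This is possible because there are finitely many subsets. The limiting law works for every $v$. ∎

### A.4. Proof of Lemma 4.2

*(i)* Let $\xi$ be an independent standard normal vector. For a fixed set $S$,

$$Ee^{|\Pi_S\zeta|^2/4}=Ee^{\xi^T\Pi_S\zeta/\sqrt2}\le Ee^{|\Pi_S\xi|^2/4}\le e^{|S|/2}.$$

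Take $\mathcal S$ from Lemma 4.1, independent of $\zeta$. Then $U=E_{\mathcal S}\exp(|\Pi_{\mathcal S}\zeta|^2/4-|\mathcal S|/2)$ satisfies $EU\le1$.

The quantity $|\Pi_S\zeta|$ increases with $S$. So if $S(v)\ne\emptyset$, Lemma 4.1 gives

$$\tfrac14|\Pi_{S(v)}\zeta|^2\le(260\ell+8)k(v)+136\theta p+\ln U .$$

Here $\ln U\le\ell+\theta U\le\ell k(v)+\theta U$. If $S(v)=\emptyset$, the projection vanishes. For a suitable $C$, the supremum is therefore at most $544\theta p+4\theta U$, and (i) follows.

*(ii)* Let $f(x)=(x^2/4-\ell)_+$. Then $Ee^{f(Y_i)}\le1+2\theta$. Since $f$ is convex and $r=E(Y\mid r)$, Jensen's inequality gives, for all $t_i\in[0,1]$,

$$E\exp\sum_it_if(r_i)\le E\exp\sum_it_if(Y_i)\le\exp\Big(2\theta\sum_it_i\Big).\tag{A.2}$$

Let $\pi$ be the law of $(B,\gamma)$ in Section A.3, now with deletion probability $1/2$ and $\eta=1$. Put $g=Q\gamma$. By (A.2), the variable

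$$U_\delta=E_\pi\exp\Big\{\sum_if(r_i)\tau(g_i)-2\theta k(g)\Big\}$$

has mean at most one. Hence $E\ln U_\delta\le0$.

For $v=Qb$, define $\mu_v$ by conditioning $B$ to contain $S(v)$ and then drawing $\gamma\sim N(b,\Gamma_B^{-1})$. Then

$$\mathrm{KL}(\mu_v\|\pi)=|S(v)|\ln2+\tfrac12E_{\mu_v}b^T\Gamma_Bb\le k(v)+\delta|v|^2/2 .$$

By symmetry, $E_{\mu_v}\tau(g_i)\ge\tau(v_i)/2$. Also $E_{\mu_v}\{\tau(g_i)\mid B\}\le\min(1,v_i^2+s_i^2)$, so (A.1) gives $E_{\mu_v}k(g)\le k(v)+4p$. Now (F4) yields, for all $v\in V$,

$$\tfrac12\sum_if(r_i)\tau(v_i)\le2k(v)+8\theta p+\delta|v|^2/2+\ln U_\delta .$$

Since $r_i^2\le4f(r_i)+4\ell$, we obtain for every $t>0$

$$E\sup_{v\in V,\,|v|\le t}\Big\{\sum_ir_i^2\tau(v_i)-(4\ell+16)k(v)\Big\}\le64\theta p+4\delta t^2 .$$

Let $\delta\to0$ and then $t\to\infty$. ∎

### A.5. Proof of Theorem 3.2

Throughout, $\alpha$ is smaller than a suitable absolute constant. Note that (A2) implies $n\ge2/\alpha$. Put

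$$A=\frac1{10\sqrt\alpha},\qquad T(v)=\|v\|_{A^2}^2=A^2k(v/A),\qquad\mathcal I=[\alpha/2,2\alpha],$$

$$\hat a=\alpha/\hat\sigma_\alpha^2,\qquad\hat u=X(\hat\beta_\alpha-\hat\beta_0),\qquad z=Hr^3 .$$

The vector $\hat u$ minimizes $\sum_i\rho_{\hat a}(r_i-u_i)$ over $u\in V$. By (F1), $Ez_i^2\le27h_i$. By (F2) and Minkowski's inequality, for each fixed $q\ge1$,

$$(E|z_i|^q)^{1/q}\le C_q\sqrt{h_i},\qquad(E|z|^{2q})^{1/q}\le C_q\,p .\tag{A.3}$$

**Step 1: the scale estimate is bounded.** Let $\mathcal G$ be the event that both $\hat\sigma_\alpha^2$ and $\hat\sigma_0^2$ lie in $[1/2,2]$. We show that

$$nP(\mathcal G^c)\le Ce^{-c/\alpha}.\tag{A.4}$$

Let $\eta>0$ be a small absolute constant, $\delta=e^{-\eta/\alpha}$ and $m=\lceil0.8\alpha n\rceil$. Consider the following events.

(a) $|Y|^2\le1.002n$.

(b) $\operatorname{dist}^2(Y_J,V_J)\ge0.99n$ for all $J$ with $|J|\ge(1-300\eta)n$.

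(c) $\operatorname{dist}^2(Y_J,V_J)>m\delta^2$ for all $J$ with $|J|=m$.

Each squared distance is chi-squared with at least $|J|-p$ degrees of freedom. In (b) this number is at least $0.995n$. Chi-squared tail bounds and a union bound then show, for $\eta$ small enough, that (a) or (b) fails with probability at most $Ce^{-cn}$.

In (c) we have $m-p\ge3m/8$, and

$$P(\chi^2_d\le m\delta^2)\le e^{m/2}Ee^{-\chi_d^2/(2\delta^2)}\le e^{m/2}\delta^d .$$

There are at most $(4/\alpha)^m$ sets, so (c) fails with probability at most $(7\delta^{3/8}/\alpha)^m\le\delta^{m/4}$. Since $2/\alpha\le n\le2m/\alpha$, it remains to show that (a), (b) and (c) imply $\mathcal G$.

The bounds on $\hat\sigma_0^2$ are immediate from (a) and (b). Write $s=\hat\sigma_\alpha$ and $\hat r=r-\hat u$, and put

$$\bar\rho=\frac1n\sum_i\rho_\alpha(\hat r_i/s),\qquad\bar\rho_0=\frac1n\sum_i\rho_\alpha(Y_i),\qquad D=1-\kappa-\alpha\bar\rho_0 .$$

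By (a), $\bar\rho_0\le0.501$ and $0.9\le D\le1$. Comparison with $M_n(0,1)$ gives

$$1-\kappa-\alpha\bar\rho\ge Ds^\alpha>0 .\tag{A.5}$$

In particular, $\sum_ie^{-\alpha\hat r_i^2/(2s^2)}>\kappa n\ge0.9\alpha n$. If $s\le\delta^2$, the terms with $|\hat r_i|>\delta$ contribute at most $0.1\alpha n$. At least $m$ residuals would then be at most $\delta$ in absolute value, contradicting (c). So $s>\delta^2$.

Using $s^\alpha\ge1+\alpha\ln s$ in (A.5), we get $\bar\rho+D\ln s\le0.501$, and hence $\alpha\bar\rho\le3\eta$. Consequently at most $300\eta n$ indices have $\alpha\hat r_i^2/s^2>0.04$. For the other indices, $\rho_\alpha(\hat r_i/s)\ge0.99\hat r_i^2/(2s^2)$. By (b),

$$0.49/s^2+D\ln s\le0.501 .$$

The left side decreases and then increases in $s$, with its minimum at $s^2=0.98/D$. It exceeds $0.55$ at both $s^2=1/2$ and $s^2=2$. This proves (A.4).

**Step 2: a regular approximate solution.** Fix a smooth function $\omega:[0,\infty)\to[1/2,1]$ which equals $(1-t)e^{-t/2}$ on $[0,0.1]$ and is constant on $[1,\infty)$. Define

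$$\tilde\psi_a(x)=\int_0^x\omega(at^2)\,dt,\qquad\phi_a(x)=\tilde\psi_a(x)-x .$$

For $a\in\mathcal I$, we have $\tilde\psi_a=\psi_a$ and $\psi_a'\ge0.8$ on $[-2A,2A]$. The function $\phi_a$ is odd and $\frac12$-Lipschitz, and $|\phi_a'(x)|\le Cax^2$.

Let $u_a\in V$ be the fixed point of the contraction $u\mapsto H\phi_a(r-u)$, and put $F_a=r-u_a$. Then

$$H\tilde\psi_a(F_a)=0 .\tag{A.6}$$

As functions of $Y$, the maps $u_a$ and $F_a$ are odd, with Lipschitz constants at most $1$ and $2$. Since $u_a=Hu_a$, (F1) shows that the $i$-th coordinate of $u_a$ is sub-Gaussian with variance factor $h_i$. For $x\ge1$ and $0<h\le1$ we have $e^{-x/h}\le he^{-x}$. Hence

$$E\,\#\{i:|u_{a,i}|>A/8\}\le2pe^{-A^2/128}.\tag{A.7}$$

We next show that

$$E\sup_{a\in\mathcal I}|u_a+az/2|^2\le C\alpha^4p .\tag{A.8}$$

Put $f_a(x)=\phi_a(x)+ax^3/2$. The contraction property gives

$$|u_a+az/2|\le2|\phi_a(r+az/2)-\phi_a(r)|+2|Hf_a(r)| .$$

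The square of the first term is at most $C\alpha^4\sum_i(r_i^4+z_i^4)z_i^2$. By (A.3), its mean is at most $C\alpha^4p$.

For the second term, note that $f_0=0$ and

$$|\partial_x\partial_af_a(x)|=x^2|\omega'(ax^2)+3/2|\le Cax^4 .$$

By the Cauchy–Schwarz inequality and (F1),

$$E\sup_{a\le2\alpha}|Hf_a(r)|^2\le2\alpha\int_0^{2\alpha}E|H\partial_af_a(r)|^2\,da\le C\alpha^4p .$$

This proves (A.8).

**Step 3: global stability.** Fix $a\in\mathcal I$. We claim that there is a random variable $\Xi_a\ge0$, with $E\Xi_a\le Ce^{-c/\alpha}p$, such that for all $a'\in\mathcal I$ and all $v\in V$,

$$\sum_i\rho_{a'}(F_{a,i}-v_i)\le\sum_i\rho_{a'}(F_{a,i})\quad\Longrightarrow\quad T(v)\le100|H\psi_{a'}(F_a)|^2+\Xi_a .\tag{A.9}$$

The starting point is the following inequality, valid for all real $x$ and $t$:

$$\rho_{a'}(x-t)-\rho_{a'}(x)\ge-\psi_{a'}(x)\,t\,1\{|t|\le A\}+\Big(\frac15-201\cdot1\{|x|>A/4\}\Big)\min(t^2,A^2).\tag{A.10}$$

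For $|t|\le A$, it follows from Taylor's formula, since $\psi_{a'}'\ge0.8$ on $[-2A,2A]$ and $|\psi'_{a'}|\le1$ everywhere. For $|t|>A$ and $|x|\le A/4$, the left side is at least $\rho_{a'}(3A/4)-\rho_{a'}(A/4)\ge A^2/5$. In the remaining case it is at least $-1/a'\ge-200A^2$.

Suppose that the hypothesis of (A.9) holds. Write $T=T(v)$, $S=S(v/A)$ and $\zeta_{a'}=\psi_{a'}(F_a)$. Let $v^\circ$ be $v$ with its coordinates in $S$ set to zero. Because $(I-H)v=0$, the vector $(I-H)v^\circ$ lies in the range of $\Pi_S$. Also $|v^\circ|^2\le T$. Therefore

$$\zeta_{a'}^Tv^\circ\le(|H\zeta_{a'}|+|\Pi_S\zeta_{a'}|)\sqrt T\le\frac T{10}+5|H\zeta_{a'}|^2+5|\Pi_S\zeta_{a'}|^2 .$$

If $|F_{a,i}|>A/4$, then $|r_i|>A/8$ or $|u_{a,i}|>A/8$. Summing (A.10) over $i$ thus gives

$$\frac T{10}\le5|H\zeta_{a'}|^2+5|\Pi_S\zeta_{a'}|^2+C\sum_ir_i^2\tau(v_i/A)+CA^2\#\{i:|u_{a,i}|>A/8\}.\tag{A.11}$$

To remove the dependence of the second term on $a'$, we use

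$$|\Pi_S\zeta_{a'}|^2\le2|\Pi_S\zeta_\alpha|^2+\frac3\alpha\int_{\mathcal I}|\Pi_S(\alpha\,\partial_t\zeta_t)|^2\,dt .$$

For $t\in\mathcal I$, the vectors $\zeta_\alpha$ and $\alpha\,\partial_t\zeta_t$ are odd, $C$-Lipschitz functions of $Y$. By (F1), Lemma 4.2(i) applies to each of them after division by $C$. We apply Lemma 4.2(ii) to the third term in (A.11), and (A.7) to the fourth. For any $\ell\ge\ln2$, this yields

$$\frac T{10}\le5|H\zeta_{a'}|^2+C_1\ell\,\frac T{A^2}+\Xi,\qquad E\Xi\le C(e^{-\ell}+e^{-c/\alpha})p .$$

Here $C_1$ is absolute, and $\Xi\ge0$ does not depend on $a'$ or $v$. The choice $\ell=A^2/(20C_1)$ proves (A.9).

**Step 4: location of the global minimizer.** Let $0<\epsilon\le1/2$. Divide $\mathcal I$ into at most $1/\epsilon$ intervals $\mathcal I_j$ of length at most $\epsilon$, with left endpoints $a_j$. By (A.6),

$$\sup_{t\in\mathcal I_j}|H\psi_t(F_{a_j})|^2\le2|H(\psi_{a_j}-\tilde\psi_{a_j})(F_{a_j})|^2+2\epsilon\int_{\mathcal I_j}|H\partial_t\psi_t(F_{a_j})|^2\,dt .$$

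The derivative of $\psi_{a_j}-\tilde\psi_{a_j}$ is bounded and vanishes on $[-2A,2A]$. Also $|\partial_x\partial_t\psi_t(x)|\le Cx^2$, and the coordinates of $F_{a_j}$ are sub-Gaussian with variance factor $4$. By (F1), the right side has mean at most $C(e^{-c/\alpha}+\epsilon^2)p$.

On $\mathcal G$, let $a_*$ be the left endpoint of the interval containing $\hat a$. Since $\hat u$ is a global minimizer, (A.9) applies with $a=a_*$, $a'=\hat a$ and $v=\hat u-u_{a_*}$. Summing the resulting bounds over all the intervals gives

$$E\,T(\hat u-u_{a_*})1_{\mathcal G}\le C(e^{-c_1/\alpha}/\epsilon+\epsilon)p$$

for an absolute constant $c_1>0$. Choose $\epsilon=e^{-c_1/(2\alpha)}$.

For $L\ge A^2$ we have $\|v\|_L^2\le(L/A^2)T(v)$. Combining this with (A.3), (A.8) and $|a_*-\hat a|\le\epsilon$, we obtain, for $c_0$ small enough,

$$E\|\hat u+\hat az/2\|_L^2\,1_{\mathcal G}\le C\alpha^4p\qquad\text{for }A^2\le L\le e^{c_0/\alpha}.\tag{A.12}$$

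In particular,

$$E\,T(\hat u)1_{\mathcal G}\le C\alpha^2p\le C\alpha^3n .\tag{A.13}$$

**Step 5: proof of (i).** Let $w(x)=e^{-\hat ax^2/2}$ and $t_i=\min(|\hat u_i|,A)$. Differentiating (2.1) in $s$ gives

$$\hat\sigma_\alpha^2\Big\{\sum_iw(\hat r_i)-n\kappa\Big\}=\sum_i\hat r_i^2w(\hat r_i).$$

On $\mathcal G$ we have

$$0\le1-w(\hat r_i)\le C\alpha(r_i^2+t_i^2),\qquad|\hat r_i^2w(\hat r_i)-r_i^2|\le C(\alpha r_i^4+|r_i|t_i+t_i^2).$$

When $|\hat u_i|\le A$, these follow from $1-w(x)\le\alpha x^2$ and $|(x^2w)'|\le2|x|$. When $|\hat u_i|>A$, use in addition $\alpha A^2=1/100$ and $x^2w(x)\le CA^2$.

Insert these bounds in the scale equation and apply the Cauchy–Schwarz inequality. Since both variance estimates are bounded on $\mathcal G$, we find

$$(\hat\sigma_\alpha^2-\hat\sigma_0^2)^2\le C\alpha^2\Big(1+\frac1n\sum_ir_i^4\Big)^2+C\min\{1,T(\hat u)/n\}\qquad\text{on }\mathcal G .$$

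By Hölder's inequality, (A.3) and (A.13),

$$E(\hat a-\alpha/\hat\sigma_0^2)^2|z|^21_{\mathcal G}\le C\alpha^2p\,\big\{\alpha^2+(E\,T(\hat u)1_{\mathcal G}/n)^{2/3}\big\}\le C\alpha^4p .$$

Put $d=-\alpha z/(2\hat\sigma_0^2)$. On $\mathcal G^c$ we use $\|\hat u-d\|_L^2\le nL$ and (A.4). Together with (A.12), and after decreasing $c_0$ if necessary, this gives

$$E\|\hat u-d\|_L^2\le C\alpha^4p\qquad\text{for }A^2\le L\le e^{c_0/\alpha}.\tag{A.14}$$

This proves (i).

**Step 6: proof of (ii).** The length and direction of $r$ are independent, and $|r|^2\sim\chi^2_{n-p}$. By Lemma 3.1 and (A2),

$$E|d|^2=\frac{\alpha^2n^2}4\,\Lambda(X)\,\frac{E|r|^2}{E|r|^6}=\frac{\alpha^2n^2\Lambda(X)}{4(n-p+2)(n-p+4)}=\frac{\alpha^2}4\Lambda(X)+O(\alpha^3p).$$

Since $n-p\ge n/2$ is large, $E\hat\sigma_0^{-16}\le C$. So (A.3) gives, for $L\ge A^2$,

$$0\le E|d|^2-E\|d\|_L^2\le A^{-2}\sum_iEd_i^4\le C\alpha^5p .$$

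The triangle inequality for $(E\|\cdot\|_L^2)^{1/2}$ and (A.14) now show that

$$E\|\hat u\|_L^2=\frac{\alpha^2}4\Lambda(X)+O(\alpha^3p)\qquad\text{for }A^2\le L\le e^{c_0/\alpha}.\tag{A.15}$$

Finally, $X\hat\beta_\alpha=g+\hat u$, where $g=HY$ is independent of $\hat u$ and $g_i\sim N(0,h_i)$. For $L\ge1/\alpha=100A^2$ and every real $x$,

$$(1-C\alpha^3)h_i+\min(x^2,A^2)\le E\min\{(g_i+x)^2,L\}\le h_i+\min(x^2,L).$$

The upper bound follows from Jensen's inequality. For the lower bound with $|x|\le A$, truncation removes at most $4Eg_i^21\{|g_i|>9A\}\le C\alpha^3h_i$. The case $|x|>A$ follows because the middle expression is nondecreasing in $|x|$.

Put $x=\hat u_i$, sum over $i$ and take expectations. Applying (A.15) at the levels $A^2$ and $L$ proves (ii). ∎

### A.6. Proof of Theorem 3.4

Each function $y\mapsto e^{-\alpha(y-b)^2/(2s^2)}$ is a mixture of indicators of intervals. The first observation changes the bracket in (2.1) by at most $1/n$. By the Glivenko–Cantelli theorem, that bracket therefore converges, uniformly in $(b,s)$, to

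$$\kappa-\frac s{\sqrt{s^2+\alpha}}\exp\Big\{-\frac{\alpha b^2}{2(s^2+\alpha)}\Big\}.$$

This limit exceeds $\kappa/2$ for small $s$. After multiplication by $s^{-\alpha}$ it is, up to constants, the divergence between $N(0,1)$ and $N(b,s^2)$. It thus has a unique minimum at $(0,1)$, which is negative and well separated. Hence $\hat a=\alpha/\hat\sigma_\alpha^2\to\alpha$ in probability.

Let $Z_n=n^{-1/2}\sum_{i\ge2}\psi_\alpha(Y_i)$, which is asymptotically $N(0,(1+2\alpha)^{-3/2})$. Let $J_\alpha=E\psi_\alpha'(Y_1)=(1+\alpha)^{-3/2}$. Taylor's formula gives, uniformly for bounded $t$,

$$\sum_{i\ge2}\{\rho_{\hat a}(Y_i-t/\sqrt n)-\rho_{\hat a}(Y_i)\}=-tZ_n+J_\alpha t^2/2+o_P(1).$$

To replace $\hat a$ by $\alpha$ in the linear term, note that $n^{-1/2}\sum_{i\ge2}\partial_a\psi_a(Y_i)$ has mean zero and bounded variance. Its integral from $\alpha$ to $\hat a$ is therefore $o_P(1)$, by the Cauchy–Schwarz inequality.

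The loss of the first observation lies in $[0,1/\hat a]$. If $(n\hat\beta_\alpha)^2\le L$, then $|\sqrt n\hat\beta_\alpha|\le\sqrt{L/n}\to0$. On that event, comparing $\hat\beta_\alpha$ with $b=Z_n/(J_\alpha\sqrt n)$ forces

$$Z_n^2/(2J_\alpha)\le1/\alpha+o_P(1).$$

Thus $\liminf_nP\{(x_1\hat\beta_\alpha)^2>L\}\ge\pi_\alpha$ for every finite $L$. Both assertions follow. ∎

### A.7. Proof of Theorem 5.1

Given $Y$, let $N_i$ be independent Poisson variables with means $(\lambda/\alpha)e^{-\alpha Y_i^2/2}$. Put $W_i=\alpha N_i$ and $W=\operatorname{diag}(W_i)$. The Poisson generating function gives

$$\exp\Big[\lambda\sum_i\{\rho_\alpha(Y_i)-\rho_\alpha(Y_i-v_i)\}\Big]=E\Big[\exp\sum_iW_i(Y_iv_i-v_i^2/2)\,\Big|\,Y\Big].$$

Multiply by $e^{-\delta|v|^2/2}$, and let $G_\delta$ be the supremum over $v\in V$. Moving the supremum inside the expectation yields

$$EG_\delta\le Ee^{\xi^T\Gamma^{-1}\xi/2},\qquad\xi=Q^TWY,\quad\Gamma=\delta I+Q^TWQ .$$

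Given $W$, the $Y_i$ are independent, with densities proportional to

$$e^{-(1-\lambda+W_i)y^2/2}\;e^{-\lambda\{y^2/2-\rho_\alpha(y)\}} .$$

The second factor is even and nonincreasing in $|y|$. By Chebyshev's association inequality,

$$E(e^{tY_i}\mid W)=E(\cosh tY_i\mid W)\le\exp\Big\{\frac{t^2}{2(1-\lambda+W_i)}\Big\}.$$

Write $e^{\xi^T\Gamma^{-1}\xi/2}=E_\gamma e^{\gamma^T\xi}$ with $\gamma\sim N(0,\Gamma^{-1})$. Integrating first over $Y$ and then over $\gamma$ gives

$$EG_\delta\le E\Big(\frac{\det\Gamma}{\det\tilde\Gamma}\Big)^{1/2},\qquad\tilde\Gamma=\delta I+Q^T\tilde WQ,\quad\tilde W_i=\frac{(1-\lambda)W_i}{1-\lambda+W_i},$$

where $\tilde W=\operatorname{diag}(\tilde W_i)$.

By the Cauchy–Binet formula, $\det\Gamma=\sum_{|S|\le p}c_S\prod_{i\in S}W_i$ with constants $c_S\ge0$. The same expansion holds for $\det\tilde\Gamma$, with $\tilde W_i$ in place of $W_i$.

The $W_i$ are independent and identically distributed. We have $W_i=\tilde W_i\{1+W_i/(1-\lambda)\}$, where the factor in braces increases in $W_i$, while $1/\det\tilde\Gamma$ is nonincreasing in $W_i$. Apply the association inequality to each $i\in S$ in turn, under the law of $W_i$ weighted by $\tilde W_i$. With $K=EW_1/E\tilde W_1\ge1$, this gives

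$$E\frac{\prod_{i\in S}W_i}{\det\tilde\Gamma}\le K^{|S|}\,E\frac{\prod_{i\in S}\tilde W_i}{\det\tilde\Gamma}.$$

Multiplying by $c_S$ and summing over $S$, we get $E(\det\Gamma/\det\tilde\Gamma)\le K^p$.

The Poisson moments give $EW_1^2\le(\alpha+\lambda)EW_1$. By the Cauchy–Schwarz inequality,

$$(EW_1)^2\le E\tilde W_1\cdot E\Big(W_1+\frac{W_1^2}{1-\lambda}\Big)\le\frac{1+\alpha}{1-\lambda}\,E\tilde W_1\,EW_1 .$$

Hence $K\le(1+\alpha)/(1-\lambda)$, and Jensen's inequality gives $EG_\delta\le K^{p/2}$. As $\delta\downarrow0$, $G_\delta$ increases to $e^{\lambda D_\alpha/2}$, which proves the moment bound. The tail bound follows from Markov's inequality with $\lambda=1-1/x$. ∎

## References

[1] Andrews, D. F. and Mallows, C. L. (1974). Scale mixtures of normal distributions. *J. Roy. Statist. Soc. B*, **36**, 99–102.

[2] Anscombe, F. J. (1961). Examination of residuals. *Proc. Fourth Berkeley Symp. Math. Statist. Probab.*, **1**, 1–36.

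[3] Audibert, J.-Y. and Catoni, O. (2011). Robust linear least squares regression. *Ann. Statist.*, **39**, 2766–2794.

[4] Baraud, Y. and Chen, J. (2020). Robust estimation of a regression function in exponential families. arXiv:2011.01657.

[5] Basu, A., Harris, I. R., Hjort, N. L. and Jones, M. C. (1998). Robust and efficient estimation by minimising a density power divergence. *Biometrika*, **85**, 549–559.

[6] Boucheron, S., Lugosi, G. and Massart, P. (2013). *Concentration Inequalities*. Oxford University Press, Oxford.

[7] Chen, S., Koehler, F., Moitra, A. and Yau, M. (2020). Online and distribution-free robustness: Regression and contextual bandits with Huber contamination. arXiv:2010.04157.

[8] Chernoff, H. (1952). A measure of asymptotic efficiency for tests of a hypothesis based on the sum of observations. *Ann. Math. Statist.*, **23**, 493–507.

[9] Clarkson, K. L. and Shor, P. W. (1989). Applications of random sampling in computational geometry, II. *Discrete Comput. Geom.*, **4**, 387–421.

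[10] Cohen, M. B., Lee, Y. T., Musco, C., Musco, C., Peng, R. and Sidford, A. (2015). Uniform sampling for matrix approximation. *Proc. Innovations in Theoretical Computer Science*, 181–190.

[11] Donoho, D. and Montanari, A. (2016). High dimensional robust M-estimation: Asymptotic variance via approximate message passing. *Probab. Theory Related Fields*, **166**, 935–969.

[12] El Karoui, N., Bean, D., Bickel, P. J., Lim, C. and Yu, B. (2013). On robust regression with high-dimensional predictors. *Proc. Natl. Acad. Sci. USA*, **110**, 14557–14562.

[13] Ghosh, A. and Basu, A. (2013). Robust estimation for independent non-homogeneous observations using density power divergence with applications to linear regression. *Electron. J. Stat.*, **7**, 2420–2456.

[14] Hammouda, I., Ndaoud, M. and Seghouane, A.-K. (2024). Robust regression under adversarial contamination: Theory and algorithms for the Welsch estimator. arXiv:2412.19183.

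[15] Huber, P. J. (1973). Robust regression: Asymptotics, conjectures and Monte Carlo. *Ann. Statist.*, **1**, 799–821.

[16] Janson, S. (1997). *Gaussian Hilbert Spaces*. Cambridge University Press, Cambridge.

[17] Khatri, C. G. (1967). On certain inequalities for normal distributions and their applications to simultaneous confidence bounds. *Ann. Math. Statist.*, **38**, 1853–1867.

[18] Ledoux, M. and Talagrand, M. (1991). *Probability in Banach Spaces*. Springer, Berlin.

[19] Morgenthaler, S. (1991). A note on efficient regression estimators with positive breakdown point. *Statist. Probab. Lett.*, **11**, 469–472.

[20] Royen, T. (2014). A simple proof of the Gaussian correlation conjecture extended to some multivariate gamma distributions. *Far East J. Theor. Stat.*, **48**, 139–145.

[21] Smucler, E. (2016). Asymptotic statistical properties of redescending M-estimators in linear models with increasing dimension. arXiv:1612.05951.

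[22] Stefanski, L. A. (1991). A note on high-breakdown estimators. *Statist. Probab. Lett.*, **11**, 353–358.
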